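# The Optimal Average Convergence Rate of Evolutionary Programming on Linear Functions over a Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and He proved that adaptive random univariate search minimizes linear functions with positive coefficients on $[0,1]^d$ at an average convergence rate (ACR) of order $1/d$. This paper determines how far that rate can be improved. It considers (1+1) evolutionary programming that mutates coordinates independently, rejects infeasible offspring, and chooses its $d$ step sizes by an arbitrary rule.

For Gaussian mutation, the best long-run ACR is $(1+o(1))/(8\ln d)$. An explicit rule attains it, and no rule exceeds it, even with full knowledge of the function. On the OneMax function with uniform initialization, the speed-up begins at a sharp time. There is a constant $\tau\in[1/6,74]$ such that the best ACR after $\gamma d$ generations is $\Theta(1/d)$ for $\gamma<\tau$ and $(1-\tau/\gamma+o(1))/(8\ln d)$ for $\gamma>\tau$.

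Populations of size up to $\exp(d^{o(1)})$ gain at most a factor $2+o(1)$ in the long-run rate. The mutation law matters much more. With one individual, the best long-run ACR is $\Theta(1)$ for uniform mutation and $\Theta(1/d)$ for Cauchy or Lévy mutation.

**Highlights**

- On linear functions over a box, the optimal long-run ACR of (1+1) coordinate-wise Gaussian mutation is asymptotic to $1/(8\ln d)$.
- On OneMax with a uniform start, its optimal ACR changes from order $1/d$ to order $1/\ln d$ after $\tau d$ generations.
- With Cauchy or Lévy mutation, random univariate search is optimal among (1+1) rules on these functions, in the long run and up to a constant factor.

## 1. Introduction

How much must an evolutionary algorithm slow down as the dimension $d$ of the decision space grows? The question can be posed in terms of the average convergence rate [1],
$$ACR_t=1-(e_t/e_0)^{1/t},$$
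where $e_t$ is the expected approximation error after $t$ generations.

Chen and He [2] studied it for landscape-adaptive mutation, in which each coordinate has a step size depending on the current solution. Their example of an easy problem is a linear function on $[0,1]^d$. They showed that adaptive random univariate search (RUS), which mutates one coordinate per generation, has $ACR_t=\Theta(1/d)$ for all $t$. The same order is a known barrier for several other classes of algorithms, so one might expect it to be optimal here.

This paper keeps the problem, the mutation model and the boundary handling of [2], and optimizes over all step-size rules. It answers three questions.

1. *What is the best ACR in the long run?* For (1+1) evolutionary programming (EP) with Gaussian mutation, it is $(1+o(1))/(8\ln d)$ (Theorem 3). This exceeds the rate of RUS by a factor of order $d/\ln d$.
2. *When does the improvement begin?* On OneMax with uniform initialization, it begins after $\tau d$ generations, for a constant $\tau$ (Theorem 4). Among bounds that hold for every $t$, the order $1/d$ of [2] is therefore optimal.
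3. *Do other mutation laws or populations help?* For a broad class of laws with finite variance, the optimal order is the inverse square of a tail quantile (Theorem 5). With Gaussian mutation, populations of size up to $\exp(d^{o(1)})$ can asymptotically double the long-run rate, and no more (Theorem 6).

The speed-up comes from mutation itself. A step proportional to $x_i$ leaves the mean of $x_i$ unchanged but lowers the mean of $\ln x_i$, and this can happen in all coordinates at once. Selection is needed only to control the largest coordinates. The effect is limited by the requirement that all $d$ coordinates stay feasible.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 bounds the ACR of every rule, and Section 5 constructs a matching rule. Section 6 treats a finite number of generations. Section 7 treats other mutation laws and populations, and Section 8 concludes.

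## 2. Literature Review of Convergence Rate and Dimension

Teytaud and Gelly [3] showed that comparison-based algorithms have at best a convergence factor $1-O(1/d)$ when the optimum may lie anywhere in a $d$-dimensional domain. Their argument counts the outcomes of comparisons. It does not limit the long-run rate here, because the optimum of a linear function is one of finitely many vertices.

Other bounds rest on isotropy. Jägersküpper [4] proved that direct search with isotropic sampling needs $\Omega(d)$ evaluations to halve the distance to the optimum. Jebalia, Auger and Liardet [5] bounded the log-linear rate of the (1+1) evolution strategy and showed that scale-invariant step sizes attain the bound on spherical functions. Morinaga et al. [6] proved almost sure rates of order $1/d$ for success-based adaptation on smooth strongly convex functions with bounded condition number. These results do not cover separate step sizes for the coordinates.

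For linear pseudo-Boolean functions, Witt [7] proved that flipping one bit on average is optimal up to lower-order terms. Theorem 3 shows that the continuous analogue fails for the long-run ACR. Cauchy and Lévy mutation were introduced to accelerate EP, particularly on multimodal functions [8, 9]. Theorem 5 shows that they are much slower than Gaussian mutation on the present problem, however their step sizes are tuned.

The closest work is Section 6.2 of [2], from which the problem and the idea of step sizes proportional to the coordinates are taken. That section analyzes one algorithm and gives no bound for other rules.

The proofs below use drift analysis [10], including its multiplicative form [11]. They also use a classical idea: a product of independent positive factors of mean one can tend to zero, and fractional moments detect this [12]. The effect of selection is handled by Harris's inequality [13, 14]. It states that a bounded coordinate-wise non-decreasing function and a bounded coordinate-wise non-increasing function of independent real random variables have non-positive covariance.

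## 3. Definitions and Assumptions

### 3.1. Problem and Algorithm

The problem is
$$\min f(\mathbf x)=\sum_{i=1}^d c_ix_i,\qquad \mathbf x\in\mathcal D=[0,1]^d,\qquad c_1,\dots,c_d>0. \tag{1}$$
The optimum is the origin, so $e_t=\mathbb E f(\mathbf x_t)$. The case $c_1=\dots=c_d=1$ is the OneMax function of [2], written as a minimization problem. Except in Section 6, the initial point $\mathbf x_0\in(0,1]^d$ is fixed.

The *mutation law* is the law of a real random variable $\xi$. Throughout, $\xi$ has an even density that is non-increasing on $(0,\infty)$. Gaussian mutation means $\xi\sim\mathcal N(0,1)$. Write
$$G(a)=\Pr(|\xi|>a),\qquad \psi(s)=\mathbb E\min\{s^2\xi^2,1\},\qquad \omega=\mathbb E[\,|\xi|;\ |\xi|\le1\,]>0,$$
where $\mathbb E[Z;B]$ means $\mathbb E[Z\mathbf 1_B]$.

**Algorithm 1: (1+1) EP.** For $t=0,1,\dots$, with $\mathbf x=\mathbf x_t$:

1. Choose step sizes $\boldsymbol\sigma\in[0,\infty)^d$.
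2. Draw fresh independent copies $\xi_1,\dots,\xi_d$ of $\xi$, and set $y_i=x_i+\sigma_i\xi_i$.
3. If $\mathbf y\in\mathcal D$ and $f(\mathbf y)<f(\mathbf x)$, set $\mathbf x_{t+1}=\mathbf y$. Otherwise set $\mathbf x_{t+1}=\mathbf x$.

A *rule* is any measurable way of performing line 1. It may use $f$, $t$, the whole history and additional randomness. Under every rule, all coordinates stay positive almost surely.

Let $A$ denote the event that the offspring is accepted. Acceptance requires $\sum_i c_i\sigma_i\xi_i<0$. By symmetry, given the history and $\boldsymbol\sigma$,
$$\Pr(A)\le 1/2. \tag{2}$$

### 3.2. Optimal ACR

Let $OPT_d$ denote either of the quantities
$$\sup_{\text{rules}}\ \liminf_{t\to\infty}ACR_t,\qquad \sup_{\text{rules}}\ \limsup_{t\to\infty}ACR_t .$$
Every statement about $OPT_d$ holds for both. Its asymptotic estimates refer to $d\to\infty$ and are uniform in the coefficients and in $\mathbf x_0$. Error bounds are converted into rates by
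$$\ell-\ell^2/2\le ACR_t\le \ell,\qquad \ell=t^{-1}\ln(e_0/e_t).$$

RUS is the rule that picks $j$ uniformly, sets $\sigma_j=x_j$ and sets the other step sizes to zero. Its expected improvement is $\omega f(\mathbf x)/(2d)$. Hence, as computed in [2] for Gaussian mutation,
$$ACR_t=\frac{\omega}{2d}\quad\text{for all }t\ge1. \tag{3}$$

Independence of the coordinates is an essential part of the model. The correlated mutation $\mathbf y=(1+\xi)\mathbf x$ would reduce (1) to a one-dimensional problem.

## 4. General Upper Bound on the Average Convergence Rate

The error is bounded below through the geometric mean of the coordinates. This section shows that the geometric mean cannot decrease quickly.

### 4.1. Analysis of One Coordinate

For a relative step size $s>0$, let $\eta=s\xi$. On the event $\eta>-1$, define
$$Y=-\ln(1+\min\{\eta,1\}),\qquad\text{and let}\qquad m(s)=\mathbb E[Y\mid\eta>-1].$$

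**Lemma 1.** *There is an absolute constant $C\ge1$ such that, for all $s>0$ and $0<\theta\le1/2$,*
$$|m(s)|\le C\psi(s),\qquad \mathbb E[\exp(\theta Y)\mid\eta>-1]\le1+\theta m(s)+C\theta^2\psi(s).$$
*If $\mathbb E\xi^2=1$, then $\psi(s)\le s^2$, and $m(s)=(1/2+o(1))s^2$ as $s\to0$.*

*Proof.* Let $q=\Pr(|\eta|\ge1/4)$, so that $q\le16\psi(s)$. By monotonicity, the density of $\eta$ outside $[-1/2,1/2]$ is at most $4\Pr(1/4\le\eta\le1/2)\le2q$.

As a function of $\eta$, the quantity $|Y|+Y^2\exp(|Y|/2)$ is Lebesgue integrable on $(-1,-1/2)$ and bounded on $(1/2,\infty)$. Therefore
$$\mathbb E\big[\,|Y|+Y^2\exp(|Y|/2);\ \eta>-1,\ |\eta|>1/2\,\big]=O(q). \tag{4}$$
On $|\eta|\le1/2$ we have $Y^2\exp(|Y|/2)=O(\eta^2)$, and symmetry gives
$$\mathbb E[Y;\ |\eta|\le1/2]=\mathbb E\big[-\tfrac12\ln(1-\eta^2);\ |\eta|\le1/2\big]\in[0,\psi(s)]. \tag{5}$$
All implied constants are absolute, and $\Pr(\eta>-1)\ge1/2$. Both inequalities of the lemma follow, the second by $\exp(v)\le1+v+v^2\exp(|v|)$.

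If $\mathbb E\xi^2=1$, then $\psi(s)\le s^2$ by definition, and $q\le16s^2\,\mathbb E[\xi^2;\ |\xi|\ge1/(4s)]=o(s^2)$. By dominated convergence, (5) equals $(1/2+o(1))s^2$. Together with (4) and $\Pr(\eta>-1)\to1$, this proves the last claim. ∎

### 4.2. Analysis of an Arbitrary Rule

Call a pair $(a,K)$ with $a>0$ and $K\ge1$ *admissible* if
$$\psi(s)\le K\,G(1/s)\quad\text{for all }s>1/a.$$
The condition says that a relative step larger than $1/a$ carries a risk of infeasibility at least proportional to its possible benefit. For an admissible pair, set
$$\theta=\frac1{4CK},\qquad h=\sup_{0<s\le1/a}\Big(|m(s)|+\frac{\psi(s)}{4K}\Big).$$
By Lemma 1, if $\mathbb E\xi^2=1$ and $a,K\to\infty$, then
$$h=(1/2+o(1))\,a^{-2}. \tag{6}$$

**Lemma 2.** *Let $(a,K)$ be admissible, and let $I$ be a set of $n$ coordinates. For any $\mathbf x\in(0,1]^d$ and any $\boldsymbol\sigma$, the variable $S=\sum_{i\in I}\ln(x_i/y_i)$ satisfies*
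$$\mathbb E[\exp(\theta S);\ \mathbf y\in\mathcal D]\le\exp(\theta nh).$$

*Proof.* Put $s_i=\sigma_i/x_i$ and $\eta_i=s_i\xi_i$, and define $Y_i$ as above. If $\mathbf y\in\mathcal D$, then almost surely $\eta_i>-1$ and $\ln(x_i/y_i)\le Y_i$. By independence, the left side is at most
$$\prod_{i\in I}\mathbb E[\exp(\theta Y_i);\ \eta_i>-1].$$
A factor with $s_i=0$ equals one. Otherwise $\Pr(\eta_i>-1)=1-G(1/s_i)/2$, and Lemma 1 bounds the factor by
$$\exp\big(-\tfrac12G(1/s_i)+\theta m(s_i)+C\theta^2\psi(s_i)\big).$$
If $s_i\le1/a$, this is at most $\exp(\theta h)$. If $s_i>1/a$, it is at most one, because
$$\theta m(s_i)+C\theta^2\psi(s_i)\le2C\theta\psi(s_i)\le\tfrac12G(1/s_i).\qquad∎$$

**Theorem 1.** *Let $(a,K)$ be admissible, and let $I$ be a set of $n\ge1$ coordinates. Put*
$$L(\mathbf x)=\frac1n\sum_{i\in I}\ln x_i,\qquad r=\frac h2+\frac{4CK}{n}.$$
*Under every rule,*
$$e_t\ge n\,(\min_i c_i)\exp\big(L(\mathbf x_0)-rt\big)\quad\text{for all }t. \tag{7}$$
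*In particular, $\limsup_{t\to\infty}ACR_t\le r$.*

*Proof.* Condition on the history and on $\boldsymbol\sigma$. On $A$ we have $\mathbf y\in\mathcal D$ and
$$S\le nh+\theta^{-1}\exp\big(\theta(S-nh)\big).$$
By (2) and Lemma 2, $\mathbb E[\max\{S,0\};A]\le nh/2+1/\theta=nr$. Hence $\mathbb E L(\mathbf x_t)\ge L(\mathbf x_0)-rt$.

The inequality of arithmetic and geometric means gives $f(\mathbf x)\ge n(\min_ic_i)\exp L(\mathbf x)$. Jensen's inequality now yields (7). ∎

For Gaussian mutation, the pair $(a,1/G(a))$ is admissible because $\psi\le1$. Fix $\varepsilon\in(0,1)$ and take $a^2=2(1-\varepsilon)\ln n$. Then
$$K=n^{1-\varepsilon+o(1)},\qquad h=\frac{1+o(1)}{4(1-\varepsilon)\ln n}. \tag{8}$$
Since $\varepsilon$ is arbitrary, (7) holds with $r$ replaced by a number $r_n$ that depends only on $n$ and satisfies
$$r_n=\frac{1+o(1)}{8\ln n}. \tag{9}$$

## 5. Theoretical Analysis of the Proportional Rule

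### 5.1. Definition and One-step Analysis

Assume $\mathbb E\xi^2=1$ in this section. The *proportional rule* with parameter $a\ge1$ has two kinds of steps.

- **Single step.** If $\max_ix_i>1/2$, let $j$ be the first index attaining the maximum. Set $\sigma_j=x_j$, and set the other step sizes to zero.
- **Joint step.** Otherwise, set $\sigma_i=x_i/a$ for every $i$.

The rule depends only on the current point, so it is landscape-adaptive in the sense of [2]. Like RUS, it measures step sizes from the optimal vertex and does not use the values of the coefficients. Put
$$p=\tfrac12\big(1-G(a)\big)^d,\qquad b=\tfrac15\Pr(-1\le\xi\le-3/4).$$
We have $b>0$, since otherwise monotonicity of the density would force $|\xi|\le3/4$.

Let $\zeta,\zeta_1,\dots,\zeta_d$ be independent, each distributed as $1+\xi/a$ conditioned on $\xi\ge-a$.

**Lemma 3.** *(1) In a joint step from $\mathbf x$ to $\mathbf x'$, we have $\Pr(A)\ge p$. For every continuous, coordinate-wise non-decreasing $H:[0,\infty)^d\to[0,\infty)$,*
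$$\mathbb EH(\mathbf x')\le\big(1-\Pr(A)\big)H(\mathbf x)+\Pr(A)\,\mathbb EH(x_1\zeta_1,\dots,x_d\zeta_d). \tag{10}$$
*(2) For fixed $\lambda\in(0,1)$, as $a\to\infty$,*
$$\mathbb E\zeta^\lambda\le1-\big(\lambda(1-\lambda)/2-o(1)\big)a^{-2}.$$

*Proof.* (1) Let $B$ be the event that $|\xi_i|\le a$ for all $i$. It has probability $2p$. Since all $x_i\le1/2$, it implies $\mathbf y\in\mathcal D$. Given $B$, the difference $f(\mathbf y)-f(\mathbf x)$ is symmetric and has no atoms. Thus $\Pr(A)\ge p$.

Given $\mathbf y\in\mathcal D$, the coordinates of $\mathbf y$ are still independent. The indicator of $f(\mathbf y)<f(\mathbf x)$ is non-increasing in them. Harris's inequality gives
$$\mathbb E[H(\mathbf y);A]\le\Pr(A)\,\mathbb E[H(\mathbf y)\mid\mathbf y\in\mathcal D].$$
Under this conditioning, $y_i$ has the law of $x_i\zeta_i$ conditioned to be at most one. It is therefore stochastically smaller than $x_i\zeta_i$. This proves (10).

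(2) Let $\eta=\xi/a$ and $g(u)=1+\lambda u-(1+u)^\lambda$. Then $g\ge0$ on $[-1,\infty)$, and $g(u)\sim\lambda(1-\lambda)u^2/2$ as $u\to0$. Fatou's lemma gives
$$\liminf_{a\to\infty}a^2\,\mathbb E[g(\eta);\ \eta\ge-1]\ge\lambda(1-\lambda)/2.$$
By symmetry,
$$\mathbb E[\eta;\ \eta\ge-1]=\mathbb E[\eta;\ \eta>1]\le a^{-2}\,\mathbb E[\xi^2;\ \xi>a]=o(a^{-2}).$$
The claim follows from $(1+\eta)^\lambda=1+\lambda\eta-g(\eta)$ and $\Pr(\eta\ge-1)\to1$. ∎

### 5.2. Error Bound

A fast decrease of the geometric mean is not sufficient, because a few large coordinates may dominate the expected error. The next proof uses a symmetric polynomial to control all but the $k-1$ largest terms of $f$. Selection controls the remaining terms.

**Theorem 2.** *Assume $\mathbb E\xi^2=1$, and let $k\ge4$ be an integer. There is $a_0$, depending only on $k$ and the mutation law, with the following property. For $a\ge a_0$ and $d\ge k$, put*
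$$\beta=\Big(1-\frac3k\Big)\frac{p}{2a^2},\qquad W(\mathbf x)=\sum_{i=1}^d\sqrt{x_i}.$$
*Then for every function (1), every $\mathbf x_0$ and every $t\ge0$, the proportional rule satisfies*
$$e_t\le4d^{k+1}e_0\exp\Big\{-\beta\Big[\Big(1-\frac\beta b\Big)t-\frac{W(\mathbf x_0)}b\Big]\Big\}. \tag{11}$$

*Proof.* By Lemma 3(2), we can choose $a_0\ge k/\omega$ so that every $a\ge a_0$ satisfies
$$\mathbb E\zeta^{1/2}\le1,\qquad(\mathbb E\zeta^{1/k})^k\le1-\frac{1-2/k}{2a^2}. \tag{12}$$

*Step 1: a potential for joint steps.* Let $u_i=c_ix_i$, with decreasing rearrangement $u_{(1)}\ge\dots\ge u_{(d)}$. Define
$$U(\mathbf x)=\sum_{|J|=k}\ \prod_{i\in J}u_i^{1/k},\qquad V=f+2dkU,$$
where $J$ ranges over subsets of $\{1,\dots,d\}$. Then $u_{(k)}\le U\le\binom dkf$, and so
$$f\le V\le3d^{k+1}f. \tag{13}$$
In a joint step from $\mathbf x$ to $\mathbf x'$, (10) and (12) give
$$\mathbb EU(\mathbf x')\le\Big(1-\frac{p(1-2/k)}{2a^2}\Big)U(\mathbf x)\le\Big(1-\beta-\frac\beta k\Big)U(\mathbf x). \tag{14}$$
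We claim that
$$\mathbb EV(\mathbf x')\le(1-\beta)V(\mathbf x). \tag{15}$$
There are two cases, in which $f$ and $U$ are evaluated at $\mathbf x$.

(a) Suppose $f\le2dU$. Since $f$ never increases, (14) gives
$$\mathbb EV(\mathbf x')\le f+2dk(1-\beta)U-2d\beta U\le(1-\beta)V(\mathbf x).$$

(b) Suppose $f>2dU$. Then $\sum_{i\ge k}u_{(i)}\le dU<f/2$, so $u_{(1)}\ge f/(2k)$. Let $B$ be the event from the proof of Lemma 3. Given $B$, the $\xi_i$ are independent and symmetric. Counting only improvements made on $B$, and then applying Jensen's inequality to all terms but the largest, we get
$$f-\mathbb Ef(\mathbf x')\ge\frac pa\,\mathbb E\Big[\,\Big|\sum_iu_i\xi_i\Big|\ \Big|\ B\Big]\ge\frac{p\,\omega\,u_{(1)}}a\ge\frac{p\,\omega}{2ka}f\ge\beta f. \tag{16}$$
The last inequality uses $a\ge k/\omega$. Together with (14), this proves (15).

A single step cannot increase any coordinate, so it cannot increase $V$. Let $N_t$ be the number of single steps among the first $t$ generations. The kind of each step is determined by the current point. Therefore
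$$\mathbb E\big[\exp(\beta(t-N_t))\,V(\mathbf x_t)\big]\le V(\mathbf x_0). \tag{17}$$

*Step 2: the number of single steps.* Let $Q(\mathbf x)=\prod_i(1+\sqrt{x_i})$, so that $1\le Q\le\exp W$. By (10) and (12), a joint step does not increase $Q$ in expectation.

In a single step, $Q$ never increases. With probability at least $5b$, the value $v=\sqrt{x_j}>2/3$ is at least halved. This multiplies $Q$ by at most $(1+v/2)/(1+v)\le4/5$. Hence $\mathbb EQ(\mathbf x')\le(1-b)Q(\mathbf x)$ in a single step.

It follows that $\exp(bN_t)Q(\mathbf x_t)$ is a supermartingale. With $\rho=(W(\mathbf x_0)+\beta t)/b$, Markov's inequality gives
$$\Pr(N_t>\rho)\le\exp(-\beta t). \tag{18}$$

*Step 3: the error.* On $N_t\le\rho$, use (13) and (17). On $N_t>\rho$, use $f(\mathbf x_t)\le e_0$ and (18). This gives
$$e_t\le3d^{k+1}e_0\exp(-\beta(t-\rho))+e_0\exp(-\beta t),$$
which implies (11). ∎

### 5.3. Optimal ACR of Gaussian Mutation

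**Theorem 3.** *For (1+1) EP with Gaussian mutation on the functions (1),*
$$OPT_d=\frac{1+o(1)}{8\ln d}.$$
*The proportional rule with $a=\sqrt{2\ln d}$ attains this rate.*

*Proof.* The upper bound is Theorem 1 with $n=d$, together with (9).

For $a=\sqrt{2\ln d}$, we have $G(a)\le a^{-1}\exp(-a^2/2)=1/(ad)$. Thus $p\to1/2$, and for each fixed $k$,
$$\beta=\frac{1-3/k+o(1)}{8\ln d}. \tag{19}$$
Theorem 2 gives
$$\liminf_{t\to\infty}ACR_t\ge1-\exp\big(-\beta(1-\beta/b)\big)=(1-o(1))\beta.$$
The rule does not depend on $k$, so $k$ may be taken arbitrarily large. ∎

The constant $8$ is a product of three factors of two. Feasibility limits the typical squared relative step size to $1/(2\ln d)$. An accepted step lowers a typical $\ln x_i$ by half of that on average. Finally, half of the offspring are accepted.

## 6. Relationship between Optimal ACR and Number of Generations

The definition of a polynomial ACR in [2] asks for a bound at every generation. This section determines when the rate of Theorem 3 becomes available.

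Consider Gaussian mutation on OneMax, with $\mathbf x_0$ uniform on $[0,1]^d$ as in the experiments of [2]. Then $e_0=d/2$. Let $e_d^*(t)$ be the infimum of $e_t$ over all rules, and let $ACR^*_t$ be the supremum of $ACR_t$. The function $e^*_d$ is non-increasing.

**Theorem 4.** *In this setting there is a constant $\tau\in[1/6,74]$ with the following property. If $d\to\infty$ and $t/d\to\gamma\in(0,\infty]$, then*
$$8\ln d\cdot ACR_t^*\ \longrightarrow\ \max\{0,\ 1-\tau/\gamma\}. \tag{20}$$
*Moreover, $ACR^*_t=\Theta(1/d)$ if $\gamma<\tau$, with constants that may depend on $\gamma$.*

*Proof.* Define
$$\tau=\inf\Big\{\gamma>0:\ \liminf_{d\to\infty}e^*_d(\lfloor\gamma d\rfloor)/d=0\Big\}.$$
By monotonicity, this limit inferior is positive for $\gamma<\tau$ and zero for $\gamma>\tau$.

*Step 1: bounds on $\tau$.* Fix $\mathbf x$ and $\boldsymbol\sigma$. Put $z_i=\sigma_i\xi_i$ and $\Delta=(\|\mathbf x\|_2^2-\|\mathbf y\|_2^2)/2$. Symmetry, $x_i\le1$ and $\cosh v\le\exp(v^2/2)$ give
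$$\mathbb E\exp\Delta=\prod_i\mathbb E\big[\cosh(x_iz_i)\exp(-z_i^2/2)\big]\le1.$$
Hence $\mathbb E\max\{\Delta,0\}\le1$, and $\mathbb E\|\mathbf x_t\|_2^2$ falls by at most $2$ per generation. Since $f(\mathbf x)\ge\|\mathbf x\|_2^2$, every rule has $e_t\ge d/3-2t$. Thus $\tau\ge1/6$.

In the other direction, apply (11) conditionally on $\mathbf x_0$, with (19) and $W\le d$. It shows that $e_d^*(\lfloor\gamma d\rfloor)\to0$ for $\gamma>1/b$. For the Gaussian law $5b>0.0679$, so $\tau\le1/b<74$.

*Step 2: the case $\gamma<\tau$.* Choose $\gamma'\in(\gamma,\tau)$. For large $d$, we have $e^*_d(t)\ge e^*_d(\lfloor\gamma'd\rfloor)=\Omega(d)$. Hence $ACR^*_t=O(1/d)$. The matching lower bound is (3).

*Step 3: the upper bound in (20).* Fix $0<\gamma'<\min\{\tau,\gamma\}$, and let $t'=\lfloor\gamma'd\rfloor$. There is $\delta>0$ such that $e^*_d(t')\ge2\delta d$ for all large $d$. Since $f\le d$, every rule satisfies
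$$\Pr\big(f(\mathbf x_{t'})\ge\delta d\big)\ge\delta.$$
On this event, at least $n=\lceil\delta d/2\rceil$ coordinates of $\mathbf x_{t'}$ are at least $\delta/2$. Condition on the history up to $t'$, and apply Theorem 1 to $n$ such coordinates. This gives
$$e_t\ge\delta\cdot n\cdot(\delta/2)\exp\big(-(t-t')r_n\big).$$
Therefore $\ln(e_0/e_t)\le(t-t')r_n+O(1)$, uniformly over rules. Since $\ln n\sim\ln d$, (9) yields
$$\limsup\ 8\ln d\cdot ACR^*_t\le1-\gamma'/\gamma.$$
Now let $\gamma'$ increase to $\min\{\tau,\gamma\}$.

*Step 4: the lower bound in (20).* There is nothing to prove for $\gamma\le\tau$. For $\gamma=\infty$, the bound follows from (11) and (19). Suppose $\tau<\gamma<\infty$, and fix $\gamma'\in(\tau,\gamma)$ and $\varepsilon>0$. By the definition of $\tau$, there are a dimension $n$ and a rule in that dimension whose expected error after $\lfloor\gamma'n\rfloor$ generations is below $\varepsilon n$. Keep both fixed.

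Split the coordinates into $\lfloor d/n\rfloor$ blocks of size $n$ and a remainder. Run the $n$-dimensional rule on each block in turn, for $\lfloor\gamma'n\rfloor$ generations, with fresh randomness and zero step sizes outside the block. This takes $t'\le\gamma'd$ generations.

Feasibility and acceptance depend only on the active block. The final block errors are therefore independent, lie in $[0,n]$, and have mean below $\varepsilon n$. The remainder contributes less than $n$. For $d\ge n/\varepsilon$, Hoeffding's inequality gives
$$\Pr\big(f(\mathbf x_{t'})>3\varepsilon d\big)\le\exp\big(-2\varepsilon^2\lfloor d/n\rfloor\big).$$
Outside this event, the Cauchy–Schwarz inequality gives $W(\mathbf x_{t'})\le d\sqrt{3\varepsilon}$.

From generation $t'$ on, use the proportional rule with $a=\sqrt{2\ln d}$. By (11),
$$e_t\le d\exp\big(-2\varepsilon^2\lfloor d/n\rfloor\big)+4d^{k+2}\exp\Big\{-\beta\Big[\Big(1-\frac\beta b\Big)(t-\gamma'd)-\frac{d\sqrt{3\varepsilon}}b\Big]\Big\}.$$
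The exponent in the second term is $O(d/\ln d)$ in absolute value, so the first term is negligible. By (19),
$$\liminf\ 8\ln d\cdot ACR_t^*\ge\Big(1-\frac3k\Big)\Big(1-\frac{\gamma'+\sqrt{3\varepsilon}/b}{\gamma}\Big).$$
Letting $\varepsilon\to0$, $\gamma'\downarrow\tau$ and $k\to\infty$ completes the proof. ∎

Theorem 4 and (3) imply that, in this setting,
$$\sup_{\text{rules}}\ \inf_{t\ge1}ACR_t=\Theta(1/d).$$
The order obtained in [2] is thus optimal for a guarantee over all generations, although it is far from optimal after $(\tau+\varepsilon)d$ generations.

## 7. Influence of Mutation Law and Population Size

### 7.1. Light Tails versus Heavy Tails

Rescaling $\xi$ does not change $OPT_d$, so a law with finite variance may be normalized to variance one.

**Theorem 5.** *Consider (1+1) EP on the functions (1), with a mutation law as in Section 3.1.*

1. *Suppose that $\mathbb E\xi^2=1$, that $G$ is positive, and that $a^2G(a)$ is non-increasing for large $a$. Define $a_d$ by $G(a_d)=1/d$. Then $OPT_d=\Theta(a_d^{-2})$. If also $G(\lambda a)/G(a)\to0$ as $a\to\infty$ for every $\lambda>1$, then $OPT_d=(1+o(1))/(4a_d^2)$.*
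2. *If $G(a)=\Theta(a^{-\alpha})$ as $a\to\infty$ for some $0<\alpha<2$, then $OPT_d=\Theta(1/d)$.*
3. *If $\xi$ is bounded, then $OPT_d=\Theta(1)$.*

*Proof.* (1) Let $K=1/(a^2G(a))$. Since the variance is finite, $K\to\infty$ as $a\to\infty$. Suppose that $u^2G(u)$ is non-increasing for $u\ge u_0$. For $u_0\le u<a$,
$$\frac{\psi(1/u)}{G(u)}\le\frac1{u^2G(u)}\le K.$$
For $u<u_0$, the same ratio is at most $1/G(u_0)$. Thus $(a,K)$ is admissible for large $a$.

Let $a=a(d)$ be any sequence tending to infinity. Theorem 2 with $k$ arbitrarily large, and Theorem 1 with (6), give
$$\frac{(1-o(1))(1-G(a))^d}{4a^2}\le OPT_d\le\frac1{a^2}\Big(\frac14+o(1)+\frac{4C}{d\,G(a)}\Big).$$
Taking $a=a_d$ proves the first claim.

Under the additional assumption, $dG((1+\varepsilon)a_d)\to0$ and $dG((1-\varepsilon)a_d)\to\infty$ for each $\varepsilon\in(0,1)$. Use $a=(1+\varepsilon)a_d$ in the lower bound and $a=(1-\varepsilon)a_d$ in the upper bound, and let $\varepsilon\to0$.

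(2) For $u\ge1$,
$$\psi(1/u)=2u^{-2}\int_0^uv\,G(v)\,dv=O(u^{-\alpha})=O(G(u)).$$
For $u<1$, we have $\psi(1/u)\le G(u)/G(1)$. Hence a single constant $K$ makes $(a,K)$ admissible for every $a$. As $a\to\infty$, Lemma 1 gives $h\le(C+1)\psi(1/a)\to0$. Theorem 1 therefore gives $OPT_d\le4CK/d$. The lower bound is (3).

(3) Normalize the variance and take $k=4$. Fix $a\ge a_0$ so large that $G(a)=0$ and $1/(16a^2)<b$. Then $p=1/2$ and $\beta=1/(16a^2)$ for all $d\ge4$. Theorem 2 gives a positive lower bound independent of $d$, and $OPT_d\le1$ always holds. ∎

The table lists the resulting rates for common laws.

| Mutation law | $OPT_d$ |
|---|---|
| Uniform | $\Theta(1)$ |
| Gaussian | $(1+o(1))/(8\ln d)$ |
| Laplace | $(1+o(1))/(2\ln^2d)$ |
| Student, with $\nu>2$ degrees of freedom | $\Theta(d^{-2/\nu})$ |
| Cauchy, or symmetric Lévy stable of index $\alpha<2$ | $\Theta(1/d)$ |

RUS has an ACR of order $1/d$ in every row. It is optimal up to a constant factor only in the last one.

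### 7.2. Populations

In EP with $\mu$ individuals, each individual produces one offspring by lines 1 and 2 of Algorithm 1, using its own step sizes. An infeasible offspring is replaced by its parent. The next population consists of any $\mu$ of the parents and offspring. It must include the best one, and repetitions are allowed. The initial individuals lie in $(0,1]^d$, and the error is that of the best individual.

**Theorem 6.** *Consider Gaussian mutation on the functions (1), and suppose $\ln(1+\mu)\le d^{o(1)}$. For every step-size rule and every such selection scheme,*
$$\limsup_{t\to\infty}ACR_t\le\frac{1+o(1)}{4\ln d}.$$
*If also $\mu\to\infty$, then some rule and selection scheme satisfy $\liminf_{t\to\infty}ACR_t\ge(1-o(1))/(4\ln d)$.*

*Proof.* For a population $X$, let $L(X)$ be the minimum of $d^{-1}\sum_i\ln x_i$ over its individuals. Let $S_j$ be the variable of Lemma 2 for the $j$th offspring, with $I=\{1,\dots,d\}$. Set $S_j=-\infty$ if that offspring is infeasible, and put $M=\max\{0,S_1,\dots,S_\mu\}$.

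Whichever individuals are selected, $L$ decreases by at most $M/d$. Jensen's inequality and Lemma 2 give
$$\exp(\theta\,\mathbb EM)\le(1+\mu)\exp(\theta dh).$$
As in the proof of Theorem 1, it follows that
$$\limsup_{t\to\infty}ACR_t\le h+\frac{4CK\ln(1+\mu)}d.$$
The first claim follows from (8) with $n=d$, since $\varepsilon$ is arbitrary.

For the second claim, always select $\mu$ copies of the best individual, and use the proportional rule with $a=\sqrt{2\ln d}$. After the first generation all parents coincide. In a joint step, let $A_j$ be the event that offspring $j$ is feasible and better than the parent and all other feasible offspring.

Given the other offspring, $A_j$ has the form $\{\mathbf y\in\mathcal D,\ f(\mathbf y)<v\}$ for a fixed $v$. The argument of Lemma 3 therefore applies to each $A_j$. These events are disjoint, and ties have probability zero. Summing over $j$ gives (10) with $A=\bigcup_jA_j$ and
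$$\Pr(A)\ge p':=1-(1-p)^\mu\to1.$$

Now repeat the proof of Theorem 2 with $\beta=(1-3/k)p'/(2a^2)$. Inequality (14) follows from (10), with $p'$ in place of $p$. The decrease of $f$ in a joint step, and of $Q$ in a single step, is at least that produced by the first offspring alone. The last inequality of (16) still holds for large $d$, because $p\to1/2$ and $a\to\infty$. Thus (11) holds, counting from the first generation, with $\beta=(1-3/k+o(1))/(4\ln d)$. Since $k$ is arbitrary, the claim follows. ∎

## 8. Conclusions

This paper determines the best dependence of the ACR on the dimension for EP with independent coordinate mutations, on linear functions over a box with rejection of infeasible offspring. With one individual and Gaussian mutation, the rate $\Theta(1/d)$ of [2] can be raised in the long run to $(1+o(1))/(8\ln d)$, and no further. On OneMax with uniform initialization, the improvement starts after $\tau d$ generations. With Cauchy or Lévy mutation, the order $1/d$ cannot be improved even in the long run.

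The exact value of $\tau$ remains open. Other ways of handling the boundary are not covered, and the rules constructed here are analyzed only for linear functions.
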